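# Stability and dynamic optimality of single-destination compartmental traffic networks with distributed compounding tolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether local feedback tolls can enforce the *dynamic* social optimum of a transportation network when the demand varies arbitrarily in time and is unknown to the operator. We consider many origins, one destination, well-mixed links with increasing strictly concave flow-density functions, and identical risk-neutral drivers who anticipate traffic. If link charges are added along the route, the answer is negative. Every such local policy admits, on some network with at most $n$ links, an equilibrium whose total travel time is $\Omega(\sqrt n)$ times the optimum. If the charges are instead compounded by a scalar meter carried by each vehicle, the answer is positive. Equilibria then exist and coincide with the dynamic social optima, although each link uses only its own current density. For sufficiently smooth links and positive initial densities, day-to-day perturbed best responses with vanishing noise and slowly vanishing update rate converge to the optimal flow. Optimality extends to finitely many random scenarios if drivers may wait. We also show that neither the single destination nor the mixing assumption can be dropped.

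## I. INTRODUCTION

Marginal cost pricing needs very little information. Each link sets its toll from its own load, and the resulting equilibrium is optimal for every network and demand [1], [2]. Maggistro and Como [3], [4], building on [5], carried this property over to networks with physical traffic dynamics. For constant demand and slowly adapting drivers, their feedback tolls bring the flow near the static social optimum. Related adaptive tolls are studied in [6], [7].

These guarantees concern a steady state, whereas a rush hour is a transient. The natural benchmark is then the least total travel time over the day [8]–[11]. It is known that the dynamic externality differs from the static one, and that suitable time-varying tolls support the dynamic optimum [12], [13]. Recent works prove implementability results for queueing and more general link models [14]–[16]. All these tolls are computed from the target flow or its dual variables, and hence from the whole network and the future demand. Real-time rules such as [17] avoid this, but their dynamic performance is assessed by simulation. Incentives that make a mean field equilibrium optimal are given in [18], where the population affects the agents' costs but not their motion. We know of no earlier local, forecast-free rule that enforces the dynamic optimum.

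In this paper we give such a rule for the traffic dynamics of [3]. Each vehicle carries a meter reading that scales its charges. The reading grows on a congested link and is discounted at the exit, by amounts that depend only on the current density of that link. A driver who expects traffic to stay as it is perceives exactly the marginal cost tolls of [3].

Our main result is that drivers who anticipate traffic are led to the dynamic social optimum. This holds in every equilibrium, for every single-destination topology, cycles included, and every bounded demand profile. Under two regularity conditions, drivers also reach the optimum by day-to-day adjustment. Conversely, no policy that adds up link-local charges guarantees even a constant factor, whatever each link knows about its own past and future. Thus the local character of marginal cost pricing survives time-varying demand, while its additive form does not.

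Several ingredients are classical. The convex relaxation and the adjoint equation go back to [9], [10], and [12] observes that delays compound over time. The meter is the likelihood ratio for a change of intensity of a jump process [19]. It makes each driver value her trip as a marginal vehicle would, that is, as a second class particle in the sense of [20]. The day-to-day update resembles those of [21], [22]. What is new is the use of a likelihood ratio as a toll, the resulting guarantees, and the impossibility results.

The rule has real limitations. It relies on well-mixed links and on risk-neutral drivers with a common value of time. Realized tolls can be negative, and they are very dispersed near capacity. Spillback is not modelled.

Section II describes the model and Section III states the main results. Sections IV and V prove the positive and the negative results, respectively. Section VI studies robustness and Section VII concludes.

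### A. Notation

The simplex of probability vectors over a finite set $\mathcal A$ is $S(\mathcal A)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm, and $|Z|$ for the Lebesgue measure of $Z\subseteq\mathbb R$. Time ranges over a day $[0,H]$, and $\int$ without limits is the integral over $[0,H]$.

## II. MODEL DESCRIPTION

### A. Network characteristics

The network is a finite directed multi-graph with link set $\mathcal E$. The destination $d$ is reachable from every node and has no outgoing link. As in [3], the density $x_e$ and the outflow $f_e$ of link $e$ satisfy

$$f_e=\mu_e(x_e),\tag{1}$$

where $\mu_e:\mathbb R_+\to\mathbb R_+$ is continuously differentiable, strictly increasing and strictly concave, with $\mu_e(0)=0$. Define the average and marginal exit rates

$$a_e=\mu_e(x_e)/x_e,\qquad b_e=\mu_e'(x_e),\tag{2}$$

with $a_e=\mu_e'(0)$ if $x_e=0$. Then $0<b_e\le a_e\le\bar a:=\max_e\mu_e'(0)$. The delay function of [3] is $T_e(f_e)=1/a_e$.

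Each origin $o$ in a finite set $\mathcal O$ has a nonempty set $\mathcal A_o$ of entry links and a bounded measurable inflow $\lambda_o(t)\ge0$. For a link $e$, let $\mathcal A_e$ be the set of links leaving its head, or $\{d\}$ if its head is $d$. An *instance* consists of these data, the horizon $H$, and an initial density $x^0\ge0$.

### B. Route choice and traffic dynamics

Choices are made at origins and at the ends of links, indexed by $i\in\mathcal O\cup\mathcal E$. A *routing* $G$ is a family of measurable turning ratios $G_i(t)\in S(\mathcal A_i)$, with $G_{ij}=0$ for $j\notin\mathcal A_i$. Writing $f_o=\lambda_o$, the densities obey

$$\dot x_e=\sum_iG_{ie}f_i-f_e,\qquad x(0)=x^0.\tag{3}$$

Since each $\mu_e$ is Lipschitz, (1) and (3) have a unique solution, and it is nonnegative.

Links are *well mixed*: every driver on $e$ leaves it at the random rate $a_e(t)$, whatever her entry time. Drivers are infinitesimal. Each one minimizes the expected sum of her travel time and tolls up to time $H$, and may base every choice on her own history. Unlike in [3], she takes the future evolution of traffic into account.

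### C. Decentralized tolls

A policy is *trip-local* if a driver's bill is determined by $H$, by her entry and exit times, and by the functions $\mu_e$ and trajectories $x_e(\cdot)$ of the links she uses. For given links and trajectories, the bill must be bounded and measurable in those times.

A trip-local policy is *additive* if the bill is a sum of link charges, each determined by $H$, $\mu_e$, $x_e(\cdot)$ and the driver's entry and exit times on $e$. Charges may have either sign and may depend on the entire past and future of $x_e$. The feedback tolls of [3] are additive.

The *compounding toll* is the following trip-local policy. A driver's meter starts at $M=1$ and evolves by

$$\dot M=(a_e-b_e)M\ \text{ on link }e,\qquad M\mapsto\frac{b_e}{a_e}M\ \text{ on leaving }e.\tag{4}$$

While travelling she pays at rate $M-1$, so her total cost is the integral of $M$ over her trip. Each link broadcasts two numbers computed from its current density, and the bill is final on arrival.

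On a slower time scale, the day is repeated and drivers revise their routing. Let $G^k$ be the routing on day $k$. Let $p_j^k(t)$ be the expected remaining cost on that day, per unit of meter reading, of entering $j$ at time $t$ and then following $G^k$. We set $p_d^k=0$ and consider

$$G^{k+1}=G^k+\eta_k(F^k-G^k),\qquad 0<\eta_k\le1,\tag{5}$$

where $F^k$ is any routing such that, for all $i$ and $t$,

$$\sum_jF^k_{ij}(t)\,p_j^k(t)\le\min_{j\in\mathcal A_i}p_j^k(t)+\varepsilon_k.\tag{6}$$

A best response perturbed by a bounded function $h$ satisfies (6) with $\varepsilon_k=\sup h-\inf h$. For the logit response with parameter $\beta$, one can take $\varepsilon_k=\beta^{-1}\log\max_i|\mathcal A_i|$.

## III. MAIN RESULTS

**Definition 1** (Dynamic social optimum). The total travel time of a routing is $J(G)=\int\sum_ex_e$. A routing is a *dynamic social optimum* if it attains $J^*=\inf_GJ(G)$.

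**Definition 2** (Dynamic Wardrop equilibrium). A routing $G$ with trajectory $x$ is an *equilibrium* if, for almost every $t$, we have $f_i(t)G_{ij}(t)>0$ only when $j\in\mathcal A_i$ minimizes a driver's expected remaining cost, given $x$ and optimal later choices.

In all the cases below, the ranking of a driver's choices does not depend on her past. For the compounding toll this is part of Lemma 8.

**Theorem 3.** *Consider any instance of the single-destination, well-mixed model of Section II, with the compounding toll (4).*

1. *An equilibrium exists.*
2. *A routing is an equilibrium if and only if it is a dynamic social optimum.*
3. *All equilibria induce the same densities $x^*(\cdot)$ and flows $f^*(\cdot)$.*

*Moreover, an operator who dictates routes and may also hold traffic back, replacing (1) by $0\le f_e\le\mu_e(x_e)$, cannot achieve less than $J^*$.*

**Remark 4.** Suppose a driver treats the densities as frozen and ignores the horizon. Her expected cost on a path is then the sum over its links of $1/b_e=T_e+f_eT_e'$. So, for the myopic drivers of [3], the compounding toll and the marginal cost toll generate the same closed-loop system. Also, the expected toll of a driver who chooses optimally is nonnegative. Both facts are checked in Section IV.

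The next theorem shows that drivers need not know the demand in advance either.

**Theorem 5.** *In the setting of Theorem 3, let every $\mu_e'$ be $L$-Lipschitz and every $x_e^0$ be positive. There are constants $c\in(0,1)$ and $C$, depending only on the instance, such that for every initial routing the gaps $E_k=J(G^k)-J^*$ of (5)–(6) satisfy*

$$E_{k+1}\le(1-c\eta_k)E_k+C\eta_k(\eta_k+\varepsilon_k).\tag{7}$$

*If $\eta_k\to0$, $\varepsilon_k\to0$ and $\sum_k\eta_k=\infty$, then the flows $f^k$ converge uniformly to $f^*$. If $\eta_k=\eta$ and $\varepsilon_k=\varepsilon$, then*

$$\limsup_{k\to\infty}\ \max_t\|f^k(t)-f^*(t)\|\le\omega(\eta+\varepsilon),$$

*where $\omega$ is nondecreasing and $\omega(u)\to0$ as $u\to0$.*

Nothing comparable to Theorem 3 is possible with additive tolls.

**Theorem 6.** *For every additive trip-local policy and every integer $K\ge17$, there is an instance with at most $2K^2$ links, arranged in parallel two-link routes, and an equilibrium $G$ such that*

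$$J(G)\ge\frac K{300}\,J^*.$$

The two structural hypotheses of Theorem 3 are needed as well.

**Proposition 7.** *The ratio $J(G)/J^*$ is unbounded over instances and equilibria in each of the following variants of the model:*

1. *there are two destinations, under any trip-local policy;*
2. *there is one destination and vehicles leave each link in their order of entry, under any trip-local policy whose bill ignores what happens after the driver's arrival.*

Theorem 6 and Proposition 7 concern the worst equilibrium of an instance.

## IV. PROOFS OF OPTIMALITY AND STABILITY

Fix a continuous trajectory $x(\cdot)\ge0$, not necessarily a solution of (3), and its rates (2). For a vector $U$ indexed by $\mathcal E\cup\{d\}$, write $(GU)_i=\sum_jG_{ij}U_j$ and $\underline U_i=\min_{j\in\mathcal A_i}U_j$. Define $V$ and, for a routing $G$, define $p$ by

$$-\dot V_e=1-b_e(V_e-\underline V_e),\qquad -\dot p_e=1-b_e\big(p_e-(Gp)_e\big),\tag{8}$$

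with $V(H)=p(H)=0$ and $V_d=p_d=0$. Both systems are globally Lipschitz. The function $p_e(t)$ is the mean time spent in the network before $H$ by a Markov chain with exit rates $b$ and routing $G$. Hence $0\le p\le H$.

### A. Three lemmas

**Lemma 8.** *Under (4), a driver who enters $e$ at time $t$ with reading $m$ has minimal expected remaining cost $mV_e(t)$. If she follows $G$, her expected remaining cost is $mp_e(t)$. In particular, $0\le V\le p$.*

*Proof.* She is still on $e$ at time $s$ with probability $\exp(-\int_t^sa_e)$, and her reading is then $m\exp(\int_t^s(a_e-b_e))$. She exits at rate $a_e$, and the exit multiplies her reading by $b_e/a_e$. Let $\tau$ be her exit time. For every bounded measurable $\varphi$,

$$\mathbb E\Big[\int_t^{\min(\tau,H)}M\,ds+\mathbf 1_{\tau<H}M(\tau^+)\varphi(\tau)\Big]=m\int_t^He^{-\int_t^sb_e}\big(1+b_e(s)\varphi(s)\big)\,ds.\tag{9}$$

By (8), the right side equals $mV_e(t)$ when $\varphi=\underline V_e$, and $mp_e(t)$ when $\varphi=(Gp)_e$.

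Let $Q_n$ be her cost on the first $n$ links plus her reading times the value of $V$ at her next choice. The last term is zero once she has arrived or the day has ended. By (9), $Q_n$ is a submartingale under every strategy, and a martingale if she always picks a minimizer of $V$.

We have $0<M\le me^{\bar aH}$, and she uses finitely many links almost surely because exit rates are bounded. So $Q_n$ converges boundedly to her total cost, which proves the first claim. The same argument with $p$ proves the second. ∎

Put $r_i=(GV)_i-\underline V_i\ge0$. Since readings are positive, a routing with trajectory $x$ is an equilibrium if and only if $\int\sum_if_ir_i=0$.

**Lemma 9.** *The difference $\Delta_e=V_e-\underline V_e$ is positive on $[0,H)$.*

*Proof.* Let $Y_j=H-t-V_j$ and $\overline Y_e=\max_{j\in\mathcal A_e}Y_j$. Then $Y_d=H-t$ and

$$Y_e(t)=\int_t^Hb_e(s)\,e^{-\int_t^sb_e}\,\overline Y_e(s)\,ds.\tag{10}$$

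This Volterra system is solved by Picard iteration started from $Y_e=0$. Suppose $\overline Y_e$ is nonnegative and nonincreasing. Then the right side $R$ of (10) satisfies

$$0\le R(t)\le\big(1-e^{-\int_t^Hb_e}\big)\overline Y_e(t),\qquad \dot R=b_e(R-\overline Y_e)\le0.$$

Hence all iterates, and their limit, are nonnegative and nonincreasing. The same bound gives $\Delta_e=\overline Y_e-Y_e\ge e^{-\bar aH}\overline Y_e$. Finally, (10) and induction on the distance to $d$ show that $\overline Y_e>0$ on $[0,H)$. ∎

Call $(\tilde G,g,y)$ a *plan* if $\tilde G$ is a routing, $g\ge0$ is bounded with $g_o=\lambda_o$, and $y\ge0$ satisfies

$$\dot y_e=\sum_i\tilde G_{ie}g_i-g_e,\qquad y(0)=x^0.$$

Its cost is $\int\sum_ey_e$. Define the time-dependent affine function

$$\ell_e(y_e)=\mu_e(x_e)+b_e(y_e-x_e).$$

**Lemma 10.** *Let $(U,\hat U)$ be either $(V,\underline V)$ or $(p,Gp)$. There is a number $D_U$ such that every plan has cost*

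$$D_U+\int\sum_ig_i\big((\tilde GU)_i-\hat U_i\big)+\int\sum_e(U_e-\hat U_e)\big(\ell_e(y_e)-g_e\big).\tag{11}$$

*Proof.* By (8) and $U_d=0$,

$$\frac{d}{dt}\sum_eU_ey_e=-\sum_ey_e+\sum_o\lambda_o\hat U_o+\sum_ig_i\big((\tilde GU)_i-\hat U_i\big)+\sum_e(U_e-\hat U_e)(b_ey_e-g_e).$$

Integrate, using $U(H)=0$ and $b_ey_e=\ell_e(y_e)-\ell_e(0)$. This gives (11) with

$$D_U=\sum_eU_e(0)x_e^0+\int\Big(\sum_o\lambda_o\hat U_o-\sum_e(U_e-\hat U_e)\ell_e(0)\Big).\qquad∎$$

By concavity, $\ell_e\ge\mu_e$. So, by Lemma 9, both integrals in (11) are nonnegative when $U=V$ and $g_e\le\mu_e(y_e)$. Every such plan therefore costs at least $D_V$. In particular,

$$J^*\ge D_V\quad\text{for every choice of }x(\cdot).\tag{12}$$

### B. Proof of Theorem 3

*Existence.* Routings form a convex, weakly compact, metrizable subset of $L^2$. Suppose $G^n\to G$ weakly. The corresponding trajectories are uniformly Lipschitz, and every uniform limit point solves the integral form of (3) for $G$. Hence $x^n\to x$ uniformly, and $V^n\to V$ uniformly by Gronwall's inequality.

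Associate with $G$ the set of routings $F$ such that

$$\int\sum_i\big((FV)_i-\underline V_i\big)=0.$$

This set is nonempty and convex, and the convergence above shows that the correspondence has a closed graph. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [23]. A fixed point is an equilibrium.

*Equilibria are optimal.* Let $G$ be an equilibrium with trajectory $x$, and build $V$ from $x$. For the plan $(G,f,x)$ both integrals in (11) vanish, so $J(G)=D_V$. No plan with $g_e\le\mu_e(y_e)$ costs less. This proves optimality and the last assertion of the theorem.

*Optima are equilibria.* Keep $x$ and $V$ as above, and let $\tilde G$ be optimal with trajectory $y$. Its cost is $D_V$, so both integrals in (11) vanish. By Lemma 9 and strict concavity, the second one forces $y=x$. The vanishing of the first is then the equilibrium condition for $\tilde G$. This also proves item 3. ∎

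To check Remark 4, take constant rates and $H=\infty$ in (9). Link $e$ then costs $m/b_e$ on average and leaves the mean reading unchanged. Moreover, $1/b_e$ is the derivative of $\mu_e^{-1}(f_e)=f_eT_e(f_e)$. For the second fact, rewrite (8) as

$$-\dot V_e=1+(a_e-b_e)\Delta_e-a_e(V_e-\underline V_e).$$

Thus $V$ is the expected integral of $1+(a_e-b_e)\Delta_e\ge1$ along an optimal trip, which is at least the expected travel time.

### C. Proof of Theorem 5

Let $\bar\lambda$ bound $\sum_o\lambda_o$, and set

$$\Phi=H\Big(\bar\lambda+\bar a\big(\|x^0\|_1+H\bar\lambda\big)\Big),\qquad x_{\min}=e^{-\bar aH}\min_ex_e^0.$$

Every routing satisfies $\sum_if_i\le\Phi/H$ and $x_e\ge x_{\min}$. Fix a day, drop the index $k$, and let $x$ be the trajectory of $G$. Put

$$\rho_i=(Gp)_i-\underline p_i\ge0,\qquad \mathcal R=\int\sum_if_i\rho_i.$$

*Step 1: $\mathcal R$ controls the gap.* Let $\zeta=\max_j(p_j-V_j)\ge0$, where $j$ ranges over $\mathcal E\cup\{d\}$. If a link $e$ attains the maximum, then (8) gives

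$$-\frac d{dt}(p_e-V_e)=b_e\big(\rho_e+\underline p_e-\underline V_e-\zeta\big)\le b_e\rho_e.$$

Hence $-\dot\zeta\le\sum_eb_e\rho_e$ almost everywhere. Since $b_e\le f_e/x_{\min}$ and $\zeta(H)=0$, we get $\zeta\le\mathcal R/x_{\min}$. Also $r_i\le\rho_i+\zeta$, because $V\le p$. By (11) and (12),

$$J(G)-J^*\le\int\sum_if_ir_i\le\mathcal R/c,\qquad c:=\frac{x_{\min}}{x_{\min}+\Phi}.\tag{13}$$

*Step 2: descent.* Let $\tilde G=G+\eta(F-G)$ have trajectory $y$ and flows $g$. The differences $g_e-f_e$ and $y_e-x_e$ have the same sign, and $\sum_e\tilde G_{ie}\le1$. Therefore

$$\frac d{dt}\|y-x\|_1\le\sum_{i,e}f_i|\tilde G_{ie}-G_{ie}|\le2\eta\sum_if_i,$$

so $\|y-x\|_1\le2\eta\Phi$. Apply (11) with $U=p$ to both routings and subtract:

$$J(\tilde G)-J(G)=\eta\int\sum_ig_i\big((F-G)p\big)_i+\int\sum_e\big(p_e-(Gp)_e\big)\big(\ell_e(y_e)-\mu_e(y_e)\big).$$

We now use (6), the bound $0\le p\le H$, and the estimates

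$$|g_e-f_e|\le\bar a|y_e-x_e|,\qquad 0\le\ell_e(y_e)-\mu_e(y_e)\le\tfrac L2(y_e-x_e)^2.$$

They yield

$$J(\tilde G)-J(G)\le-\eta\mathcal R+\eta\varepsilon\Phi+2H^2\Phi(\bar a+L\Phi)\eta^2.$$

With (13), this is (7) for $C=\Phi+2H^2\Phi(\bar a+L\Phi)$.

*Step 3: limits.* Whenever $C(\eta_k+\varepsilon_k)\le cu$, inequality (7) gives

$$E_{k+1}-u\le(1-c\eta_k)(E_k-u).$$

Hence $E_k\to0$ in the first case of the theorem, and $\limsup E_k\le C(\eta+\varepsilon)/c$ in the second.

Let $\omega(u)$ be the supremum of $\max_t\|f(t)-f^*(t)\|$ over routings with $J\le J^*+2Cu/c$. Weak compactness, the continuity of $G\mapsto x$, and the uniqueness of $x^*$ imply $\omega(u)\to0$ as $u\to0$. Both claims about flows follow. ∎

## V. PROOFS OF THE IMPOSSIBILITY RESULTS

Given $q\in(0,1/8]$, $\Gamma\ge2$ and $H\ge2$, choose $\delta>0$ so that

$$(2+H+\Gamma H)\sqrt\delta\le q/H.\tag{14}$$

We use four link types: a bottleneck, a wide road, a fast road and a slow road,

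$$\mu_{\mathsf B}=\frac x{x+\delta},\qquad\mu_{\mathsf W}=\frac x{\sqrt{qx}+\delta},\qquad\mu_{\mathsf F}=\frac{\Gamma x}{x+\delta},\qquad\mu_{\mathsf S}=\frac x{x+1}.$$

All four satisfy the assumptions of Section II-A. Put $\nu=\mu_{\mathsf B}(q)=\mu_{\mathsf W}(q)\in[1/2,1)$.

The *cost* of a set of links is its contribution to $J$. If the initial density plus the total inflow of a link is at most $v$, its cost is at most $v^2/\mu(v)$, because $x/\mu(x)$ is increasing.

**Lemma 11.** *Let a $\mathsf B$ link start at density $q$ and have inflow $u(t)\le\nu$. Let all or part of its outflow feed an initially empty $\mathsf F$ link, whose only other inflow is $\Gamma-u(t)$ for $t>1$.*

1. *If $u=\nu$ on $[0,1]$ and all the outflow feeds $\mathsf F$, the pair costs at least $qH$.*
2. *If $\int_0^1(1-u)\ge q$, the pair costs at most $1$.*

*Proof.* Let $z=x_{\mathsf B}+x_{\mathsf F}$. In the first case $x_{\mathsf B}=q$ on $[0,1]$, and afterwards $\dot z=\Gamma-\mu_{\mathsf F}(x_{\mathsf F})>0$.

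In the second case, $x_{\mathsf B}\le q$ and $x_{\mathsf F}\le\delta$ on $[0,1]$. Whenever $x_{\mathsf B}\ge\sqrt\delta$, we have $\dot x_{\mathsf B}\le u-1+\sqrt\delta$. So $x_{\mathsf B}$ reaches $\sqrt\delta$ by time 1, and $x_{\mathsf B}\le(1+H)\sqrt\delta$ on $[1,H]$.

For $t>1$ we have $\dot z\le\Gamma\delta/(x_{\mathsf F}+\delta)$, which is at most $\Gamma\sqrt\delta$ whenever $z\ge(2+H)\sqrt\delta$. By (14), $z\le q/H$ on $[1,H]$. The cost is at most $2q+\delta\le1$. ∎

In words, early drivers keep a queue standing on $\mathsf B$, and that queue later gets trapped on $\mathsf F$. Early drivers on $\mathsf W$ do no such harm. We now make the two situations indistinguishable to the downstream link.

### A. Proof of Theorem 6

Take $q=K^{-3}$, $\Gamma=2K^2$ and $H=K^4$. Let $\xi=q$ on $[0,1]$ and $\dot\xi=-\mu_{\mathsf B}(\xi)/2$ afterwards, so that $\int_1^H\mu_{\mathsf B}(\xi)\le2q$.

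A route $\mathsf{XY}$ leads from a common node to $d$. Its first link has type $\mathsf X\in\{\mathsf B,\mathsf W\}$ and starts at density $q$. Its second link has type $\mathsf Y\in\{\mathsf F,\mathsf S\}$ and starts empty. The *reference inflows* are as follows.

- On $[0,1]$, every first link receives $\nu$.
- After time 1, a $\mathsf B$ link receives $\mu_{\mathsf B}(\xi)/2$ and a $\mathsf W$ link receives nothing.
- A link that follows a $\mathsf W$ link receives the side inflow $(1-\xi/q)\mu_{\mathsf B}(\xi)$.
- After time 1, an $\mathsf F$ link also receives the side inflow $\Gamma-\mu_{\mathsf B}(\xi)/2$.

Substitution shows that $x_{\mathsf B}=\xi$ and $x_{\mathsf W}=\xi^2/q$. Both links then have the same exit rate $1/(\xi+\delta)$. The outflow of $\mathsf W$ is $(\xi/q)\mu_{\mathsf B}(\xi)$, which the side inflow completes to $\mu_{\mathsf B}(\xi)$.

Consequently, neither the trajectory of the second link nor the law of the time at which a driver enters it depends on $\mathsf X$. Under an additive policy, the expected cost of departing at $t$ on route $\mathsf{XY}$ thus has the form $\phi_{\mathsf X}(t)+\psi_{\mathsf Y}(t)$. Define

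$$Z=\{t\in[0,1]:\psi_{\mathsf F}(t)\le\psi_{\mathsf S}(t)\}.$$

Below, inflow called *flexible* comes from an origin that can enter every first link. All other inflow comes from origins with a single entry link.

*Case 1: $|Z|\ge q$.* Take one $\mathsf{BF}$ route and one $\mathsf{BS}$ route, and make the inflow of $\mathsf{BF}$ flexible on $Z$. By the definition of $Z$, the reference flow is an equilibrium. By Lemma 11, it costs at least $qH=K$.

Now send all flexible drivers to $\mathsf{BS}$. Route $\mathsf{BF}$ then costs at most 1, by Lemma 11. Route $\mathsf{BS}$ carries a volume of at most 3, so it costs at most 24. Hence $J^*\le25$, and the ratio is at least $K/25$.

*Case 2: $|Z|<q$.* Take one $\mathsf{WF}$ route and $K^2-1$ routes $\mathsf{WS}$, and make the inflows of the latter flexible on $[0,1]\setminus Z$. The reference flow is again an equilibrium.

Each $\mathsf S$ link receives $\nu$ on $[0,1]$ and has exit rate at most 1. Its cost is therefore at least $\nu(1-e^{1-H})\ge1/3$. So the equilibrium costs at least $(K^2-1)/3\ge K^2/4$.

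Now send to $\mathsf{WF}$ all flexible drivers who depart before $t_1=1-16/K$. Each $\mathsf{WS}$ route then carries a volume of at most $4q+16/K\le17/K\le1$, with delays at most 1 and 2 on its two links. Together these routes cost at most $51K$.

It remains to bound the cost of $\mathsf{WF}$. For $x\ge q$ we have $\mu_{\mathsf W}(x)\ge\frac12\sqrt{x/q}$. The inflow of $\mathsf W$, and hence its outflow, never exceeds $K^2$. So on $[0,1]$,

$$\sqrt{x_{\mathsf W}/q}\le2K^2,\qquad x_{\mathsf W}\le4K,\qquad x_{\mathsf F}\le\delta.$$

After $t_1$ the inflow is at most 1. Whenever $x_{\mathsf W}\ge16q$, we then have

$$\dot x_{\mathsf W}\le-\tfrac14\sqrt{x_{\mathsf W}/q},\qquad\text{that is,}\qquad\frac d{dt}\sqrt{x_{\mathsf W}/q}\le-\frac1{8q}.$$

This can last at most $16qK^2=16/K$, so $x_{\mathsf W}\le16q$ on $[1,H]$.

On that interval, $z=x_{\mathsf W}+x_{\mathsf F}$ satisfies $\dot z\le\mu_{\mathsf B}(\xi)+\Gamma\sqrt\delta$ whenever $z\ge16q+\sqrt\delta$. By (14), $z\le19q$. Route $\mathsf{WF}$ thus costs at most $4K+\delta+19qH\le24K$.

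Hence $J^*\le75K$, and the ratio is at least $K/300$. ∎

### B. Proof of Proposition 7

Take $q=1/8$, $\Gamma=2$ and $H$ arbitrarily large. All $\mathsf B$ links start at density $q$ and receive nothing after time 1. All $\mathsf F$ links start empty.

*Two destinations.* Two parallel $\mathsf B$ links lead to $d_1$. An $\mathsf F$ link leads from $d_1$ to $d_2$ and receives the side inflow $\Gamma$ after time 1. On $[0,1]$, each $\mathsf B$ link has a captive inflow $\nu/2$, and there is a flexible inflow $\nu$. The initial and captive vehicles of the first $\mathsf B$ link are bound for $d_2$. All other vehicles on $\mathsf B$ links are bound for $d_1$.

If flexible drivers split equally, the two $\mathsf B$ links have the same trajectory. This is therefore an equilibrium under every trip-local policy. The volume bound for $d_2$ is at least $q/2$ at time 1 and increases afterwards, so $J\ge(H-1)q/2$. Sending all flexible drivers to the second link costs at most $1+5$, by Lemma 11 and the volume bound.

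*Exit in order of entry.* Take two $\mathsf{BF}$ routes, each with inflow $\nu$ on $[0,1]$, and make both inflows flexible on $[0,1/2]$. Only the first $\mathsf F$ link receives the side inflow $\Gamma$ after time 1.

A flexible driver spends $q+\delta$ on $\mathsf B$. She spends at most $\delta$ on $\mathsf F$, where the density is nondecreasing and at most $\delta$ until time 1. She thus arrives before time 1, while the two routes still look identical. So the equal split is an equilibrium, and it costs at least $qH$ by Lemma 11. Sending all flexible drivers to the second route costs at most $1+5+3$. ∎

## VI. ROBUSTNESS

We return to the model of Section II and the compounding toll.

### A. Forecast errors

Wrong forecasts cause only a second-order loss.

**Proposition 12.** *Let every $\mu_e'$ be $L$-Lipschitz. Suppose $G$ makes only choices that are optimal for a common continuous forecast $\hat x\ge0$, and let $x$ be its actual trajectory. Then*

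$$J(G)-J^*\le\frac{HL}2\int\|x-\hat x\|^2.$$

*Proof.* Build $V$ and $\ell$ from $\hat x$, and apply (11) to $(G,f,x)$. The first integral vanishes. In the second, $0\le\Delta_e\le H$ and $\ell_e(x_e)-f_e\le\frac L2(x_e-\hat x_e)^2$. Conclude by (12). ∎

### B. Random demand and incidents

Let there be finitely many scenarios with positive probabilities known to the drivers, and stages $0=t_0<\dots<t_n=H$. During each stage, drivers observe a cell of a partition of the scenarios, and the partitions refine from one stage to the next. The inflows and the functions $\mu_e$ may depend on the stage and on this cell. Routings must be *adapted*, meaning that they depend only on time and on the current cell. Now $J$ denotes the expected total travel time.

Waiting for information can be useful here. We therefore add $e$ to $\mathcal A_e$: a driver at the end of $e$ may stay for another passage, metered like any other. The net outflow becomes $(1-G_{ee})\mu_e(x_e)$, so adapted routings include adaptive speed control.

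**Theorem 13.** *In this model with waiting, equilibria under (4) exist and are exactly the minimizers of $J$ over adapted routings. Under the hypotheses of Theorem 5, inequality (7) holds as well.*

*Proof.* Solve (8) backwards within each stage. Define $V(t_l^-)$ and $p(t_l^-)$ as the conditional means of $V(t_l)$ and $p(t_l)$ given the information available before $t_l$.

Lemma 8 holds stage by stage. A terminal cost $MV_e(t_l^-)$ adds the term $m\exp(-\int_t^{t_l}b_e)V_e(t_l^-)$ to (9), as (8) requires, and likewise for $p$. Given the current cell, a driver's history is independent of the next cell, so means are preserved across $t_l$.

In place of Lemma 9 we have $\Delta_e\ge0$, because $e\in\mathcal A_e$. Identity (11) holds in expectation for adapted plans. Indeed, $y(t_l)$ is known before $t_l$, so the jumps of $\sum_eU_ey_e$ have mean zero.

Existence and optimality of equilibria now follow as in Section IV-B. For the converse, let $x$ be an equilibrium trajectory and $y$ an optimal one. By (11), $y_e=x_e$ almost everywhere on $\{\Delta_e>0\}$. Hence $V$ also solves (8) along $y$, and the vanishing of the first integral in (11) is the equilibrium condition.

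Finally, $\zeta(t_l^-)$ is at most the conditional mean of $\zeta(t_l)$. Thus $\mathbb E\zeta(t)\le\mathbb E\mathcal R/x_{\min}$, and Steps 1 and 2 of Section IV-C hold in expectation. ∎

The toll itself uses neither the scenarios nor their probabilities.

### C. Dispersion of the payments

On a link in steady state with $b_e\le a_e/2$, the second moment of the exit reading diverges as $H\to\infty$. Damping the meter removes this, at the price of a guarantee against scaled demand in the style of [24].

**Proposition 14.** *For $\gamma\in(0,1]$, use $b_e=(1-\gamma)a_e+\gamma\mu_e'(x_e)$ in (4). Equilibria exist, and each has an average travel time no larger than the optimal one for the instance with $x^0$ and $\lambda$ multiplied by $1/\gamma$. If $\gamma<1/2$ and trips have at most $n$ links, then*

$$\mathbb E\,M(t)^2\le\chi^n,\qquad\chi=1+\frac{\gamma^2}{1-2\gamma},$$

*whatever the congestion and the horizon. Here the meter is frozen on arrival.*

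*Proof.* Lemmas 8–10 and the existence proof use only that $b_e$ is a continuous function of $x_e$ with $0<b_e\le a_e$. So an equilibrium exists, and any equilibrium costs $D_V$.

Multiply the densities and flows of an optimum of the enlarged instance by $\gamma$. This gives a plan for the original instance, and by concavity

$$g_e=\gamma\mu_e(y_e/\gamma)\le\gamma\big(\mu_e(x_e)-x_e\mu_e'(x_e)\big)+\mu_e'(x_e)y_e\le\ell_e(y_e).$$

By (11), its cost is at least $D_V$. Dividing by the total volume gives the first claim.

For a driver entering $e$ at $t_0$ with reading 1, put $\kappa=2b_e-a_e$. Her reading at time $t$, or just after her exit if that is earlier, has second moment

$$e^{-\int_{t_0}^t\kappa}+\int_{t_0}^t\frac{b_e^2}{a_e}\,e^{-\int_{t_0}^s\kappa}\,ds.$$

Since $1-b_e/a_e\le\gamma<1/2$, we have $b_e^2/a_e\le\chi\kappa$, so this moment is at most $\chi$. Conditioning link by link completes the proof. ∎

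## VII. CONCLUSIONS

In single-destination networks of well-mixed links with identical risk-neutral drivers, the dynamic social optimum can be enforced without any demand forecast by the operator and without communication between links. It suffices that each vehicle carry one number, which the links update multiplicatively. Additive local tolls, in contrast, can lose a factor of order at least the square root of the network size.

Three questions remain open. The first is whether some additive policy matches that lower bound. The second is whether the constants in Theorem 5, which deteriorate exponentially with the horizon, can be made polynomial. The third is how much communication is needed for several destinations, for first-in-first-out links, or for spillback.
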